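# GPI-Optimizer: an input-Gated PI Controller that Gives Heavy-Ball Momentum Nesterov's Rates on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-ball momentum can be read as a proportional-integral (PI) controller. With fixed parameters it does not accelerate on smooth strongly convex functions, and the standard remedy is a derivative (D) term. The SPI-Optimizer of Wang et al. rests on the idea that a per-coordinate switch on the integral term can replace the D term. We prove that it can, when the switch is placed at the input of the integrator.

GPI-Optimizer is the heavy-ball recursion in which each coordinate either accepts or skips its current gradient. The decision is a local sign test that uses one extra number per coordinate and no extra hyper-parameter. In every dimension, the last iterate attains the optimal $O(1/T^2)$ rate on smooth convex functions. On smooth strongly convex functions with condition number $\kappa$, it needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. With unbiased gradients of bounded variance and a tuned learning rate, it attains the optimal stochastic convex rate.

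We also determine how much switching is needed. Suppose the learning rate and momentum are constant, and a deterministic rule may change each exact gradient by a relative amount $\delta\le1$. For large $\kappa$ and small $\varepsilon$, the best dimension-free settling time is $\Theta(\min\{\kappa,\sqrt\kappa/\delta\}\log(1/\varepsilon))$.

## 1. Introduction

The heavy-ball method [2], or momentum (MOM), is among the most widely used optimizers. On quadratics it reduces the iteration count of gradient descent (GD) from order $\kappa$ to order $\sqrt\kappa$. On other smooth strongly convex functions it can oscillate forever [5], and every fixed tuning that avoids this loses the acceleration [6]. Nesterov's accelerated gradient (NAG) [3] has no such defect. Written in terms of its query points, NAG is MOM plus a difference of consecutive gradients, which is a D term [19].

An et al. [4] add a D term explicitly, with a new gain to tune. Wang, Ji, Wang, Wang and Fang [1] argue for acting on the integral term instead. Their SPI-Optimizer clears a coordinate of the momentum when its sign conflicts with the gradient. Their experiments are favorable, but their proof requires small momentum and gives no accelerated rate. This leaves a basic question:

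*Can a per-coordinate switch on the integrator give momentum the worst-case speed of NAG?*

The answer is yes. We leave the stored momentum alone and switch the gradient that enters it:

$$
\theta_{t+1}=\theta_t+\alpha_t(\theta_t-\theta_{t-1})-r\,(1+\delta s_t)\odot\nabla f(\theta_t),\qquad s_t\in\{-1,+1\}^d .
\tag{1}
$$

Here $\odot$ is the coordinatewise product, and we call $\delta\in(0,1]$ the *depth* of the gate. For $\delta=1$, this is MOM with learning rate $2r$ in which some gradient entries are skipped. For $\delta=0.01$, it is MOM with each learning rate moved up or down by one percent. The contributions are as follows.

- We give a sign rule for $s_t$ and prove a dissipation inequality for it. The inequality holds for every gradient sequence and supplies the damping that is normally obtained from the D term.
- For every fixed depth and suitable $r$ and $\alpha_t$, the rule gives (1) Nesterov's rates on all smooth convex and smooth strongly convex functions, up to constant factors. The bounds hold for the last iterate, are free of dimension and logarithmic losses, and extend to unbiased noise of bounded variance.
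- For constant $r$ and $\alpha$, we prove a matching lower bound against all deterministic rules of depth $\delta$, in unrestricted dimension. The resulting law runs from non-acceleration at $\delta=0$ to full acceleration at constant $\delta$.

## 2. Related Work

Lessard, Recht and Packard [5] exhibited a cycle of MOM under Polyak's tuning. Goujaud, Taylor and Dieuleveut [6] ruled out acceleration for all constant tunings, and showed that their cycles survive sufficiently small perturbations. Fotopoulos et al. [10] treat dimension one. Our lower bound extends the conclusion of [6] to perturbations chosen by the optimizer, and finds the size at which they begin to help.

Recent work asks whether changing the parameters restores acceleration. For predetermined scalar schedules, Ma and Zhang [7] prove a last-iterate lower bound $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ on smooth convex functions. He and Zhang [8] obtain $O(T^{-3/2})$ with randomized schedules. Under a Lipschitz Hessian, [9] halves the error in $O(\kappa^{3/4})$ iterations. We know of no earlier choice of bounded nonnegative learning rates, scalar or per coordinate, that gives the heavy-ball recursion the optimal dimension-free rates.

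Conditional integration is a classical anti-windup device [11]. Switching also appears in adaptive restart [12], in SPI [1], and in the update masks of cautious optimizers [13]. Torque-aware momentum [14] attenuates the incoming gradient, as we do, but with a different rule based on alignment.

Several ingredients of our proof are known. The gate is a form of delta modulation. Recording a discrepancy and analyzing a corrected iterate is the technique of error feedback [15]. MOM can be written as an average of gradient steps [16], and such averaging turns gradient-variation regret bounds [18] into accelerated rates [17]. The new ingredient in the upper bounds is Lemma 1, which obtains a gradient-variation bound from a switch alone.

## 3. GPI-Optimizer

Section 3.1 identifies the term that sustains the oscillation of MOM. Section 3.2 defines a gate that cancels it, and Section 3.3 states the guarantees. All proofs are in the supplementary material.

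Throughout, $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient and has a minimizer $\theta^*$. We write

$$
g_t=\nabla f(\theta_t),\qquad F_t=f(\theta_t)-f(\theta^*),\qquad R=\|\theta_0-\theta^*\|.
$$

If $f$ is $\mu$-strongly convex, then $\kappa=L/\mu$. The optimizer observes $\hat g_t=g_t+\xi_t$. Conditionally on the past, $\xi_t$ has mean zero and second moment at most $\sigma^2$. Exact gradients are the case $\sigma=0$.

### 3.1. Pre-analysis of Oscillation

Consider MOM with exact gradients and no friction:

$$
v_{t+1}=v_t+rg_t,\qquad \theta_{t+1}=\theta_t-v_{t+1}.
$$

By smoothness and convexity, its energy $E_t=f(\theta_t)+\|v_{t+1}\|^2/(2r)$ satisfies

$$
E_t-E_{t-1}\le \frac r2\|g_t\|^2-\frac1{2L}\|g_t-g_{t-1}\|^2 .
\tag{2}
$$

The positive term can feed an oscillation. A D term $2r(g_t-g_{t-1})$ accumulates to an extra velocity of about $2rg_t$, and this extra descent pays for the positive term.

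A gate can add only $\pm\delta r g_t^{(i)}$ to coordinate $i$ at each step. It can build up the same extra velocity while the gradient varies slowly. If the gradient suddenly vanishes, however, the gate has nothing to act with and cannot withdraw what it has added. So it cannot reproduce the D term step by step.

Step-by-step reproduction turns out to be unnecessary. The gate falls behind only when the gradient changes quickly, and then the negative term in (2) is available. What we need is a bound on the total damage in terms of squared gradient changes.

### 3.2. input-Gated PI Controller

Each coordinate keeps a *ledger* $e^{(i)}$, the discounted sum of what its gate has added or withheld. Starting from $v_0=e_0=0$, GPI-Optimizer performs

$$
\begin{aligned}
s_t^{(i)}&=\begin{cases}+1&\text{if }\ \hat g_t^{(i)}\big(2\hat g_t^{(i)}-\beta_te_t^{(i)}\big)\ge0,\\-1&\text{otherwise,}\end{cases}\\
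e_{t+1}&=\beta_te_t+\delta\,s_t\odot\hat g_t,\\
v_{t+1}&=\alpha_tv_t+r\,(1+\delta s_t)\odot\hat g_t,\\
\theta_{t+1}&=\theta_t-v_{t+1}.
\end{aligned}
\tag{3}
$$

The sign test moves the ledger toward twice the current gradient. The ledger influences the weights only through the bit $s_t^{(i)}$. Its discount $\beta_t$ is fixed by the momentum schedule, as specified below. The on/off version $\delta=1$ therefore has the same hyper-parameters as MOM.

The analysis uses the nonnegative storage function

$$
S(e,g)=\frac1\delta\max\big\{(e-2g)^2,\ 2e^2-17g^2\big\}.
$$

The first branch measures the tracking error. The second takes over when the ledger is much larger than the gradient. It has no product term $eg$, so a large leftover ledger does not amplify later changes of the gradient.

**Lemma 1 (dissipation).** *Let $0<\delta\le1$ and $e,g,g'\in\mathbb R$. Put $e^+=e+\delta g$ if $g(2g-e)\ge0$, and $e^+=e-\delta g$ otherwise. Then*

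$$
S(e^+,g)\le S(e,g')+eg-g^2+\frac{40}{\delta^2}(g-g')^2 .
$$

### 3.3. Discussion

**Convergence analysis:** In the next two theorems, assume

$$
0<\delta\le1,\qquad 0<r\le\frac{\delta^2}{300L},\qquad\text{and put}\quad \nu=\frac{240\,r\sigma^2}{\delta^2}.
\tag{4}
$$

**Theorem 1 (convex losses).** *Under (4), run (3) with $\alpha_t=\frac t{t+3}$ and $\beta_t=\frac{t+2}{t+3}$. Then for every $t\ge0$,*

$$
\mathbb E F_t\le\frac{4R^2}{r(t+2)^2}+(t+3)\,\nu .
$$

With exact gradients and the largest allowed $r$, this is $O(LR^2/(\delta^2t^2))$ at all times. With noise, take $\delta=1$ and $r=\min\{1/(300L),\,R/(\sigma T^{3/2})\}$. Then

$$
\mathbb EF_T=O\Big(\frac{LR^2}{T^2}+\frac{\sigma R}{\sqrt T}\Big),
$$

which is the optimal order for stochastic first-order methods [20, 21]. The gate depends on the same noisy gradient that it multiplies, yet no symmetry of the noise is required.

**Theorem 2 (strongly convex losses).** *Let $f$ also be $\mu$-strongly convex. Under (4), run (3) with constant momentum $\alpha$ and $\beta_t=\sqrt\alpha$, where $0<1-\sqrt\alpha\le\sqrt{r\mu/2}$. Then for every $t\ge0$,*

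$$
\mathbb EF_t\le2\alpha^{t/2}F_0+\frac{2\nu}{1-\sqrt\alpha}.
$$

*In particular, with exact gradients, $r=\delta^2/(300L)$ and $1-\sqrt\alpha=\sqrt{r\mu/2}$,*

$$
F_t\le2\Big(1-\frac{\delta}{25\sqrt\kappa}\Big)^tF_0 .
$$

**Depth of the gate:** Could a better rule accelerate with less switching? We allow much more than coordinatewise gates. A *depth-$\delta$ optimizer* has constants $r>0$ and $\alpha\in[0,1]$, starts from $v_0=0$, and performs

$$
v_{t+1}=\alpha v_t+r\tilde g_t,\qquad\theta_{t+1}=\theta_t-v_{t+1},\qquad\|\tilde g_t-g_t\|\le\delta\|g_t\|.
\tag{5}
$$

The vector $\tilde g_t$ may be any deterministic function of all points, exact values and exact gradients seen so far. The constants and the rule may depend on $\mu,L,\delta$ and the target accuracy $\varepsilon$.

The *settling time* $t_s(\varepsilon)$ is the least $T$ such that $F_t\le\varepsilon F_0$ for all $t\ge T$. This must hold for every dimension, every $L$-smooth and $\mu$-strongly convex $f$, and every $\theta_0$. If there is no such $T$, the settling time is infinite.

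**Theorem 3 (optimal settling time).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $\kappa\ge256$, $0\le\delta\le1$ and $0<\varepsilon\le\varepsilon_0$, the smallest settling time $t_s^*$ among depth-$\delta$ optimizers satisfies*

$$
c\,\min\Big\{\kappa,\frac{\sqrt\kappa}\delta\Big\}\log\frac1\varepsilon
\ \le\ t_s^*\ \le\
C\,\min\Big\{\kappa,\frac{\sqrt\kappa}\delta\Big\}\log\frac1\varepsilon .
$$

*For $\delta=0$ the minimum is read as $\kappa$.*

Thus switching of depth below $\kappa^{-1/2}$ cannot improve on the order of GD. Above that depth, the local rule (3) is optimal in order. Deterministic rules that use full matrices, function values and unlimited memory do no better.

## 4. Comparison with the State-of-the-art

The table lists worst-case guarantees with exact gradients. Factors of $LR^2$ and $\log(1/\varepsilon)$ are omitted.

| Method | D term in the update | Convex error | Strongly convex iterations |
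|---|---|---|---|
| GD, step $1/L$ | no | $\Theta(T^{-1})$ | $\Theta(\kappa)$ |
| MOM, best constant tuning [6] | no | | $\Theta(\kappa)$ |
| MOM, predetermined schedules [7] | no | $\Omega(T^{-(1+\sqrt5)/2}/\log T)$ | |
| MOM, randomized schedules [8] | no | $O(T^{-3/2})$ | |
| MOM, Lipschitz Hessian, bounded initial distance [9] | no | | $O(\kappa^{3/4})$ to halve the error |
| NAG [3, 22] | yes | $O(T^{-2})$ | $O(\sqrt\kappa)$ |
| **GPI, on/off gate** | **no** | $O(T^{-2})$ | $O(\sqrt\kappa)$ |
| **Best depth-$\delta$ optimizer** | only within depth $\delta$ | | $\Theta(\min\{\kappa,\sqrt\kappa/\delta\})$ |

The comparison concerns orders of growth. Our constants are not optimized and are worse than those of NAG, and we report no experiments. GPI stores one more vector than MOM. The theorems concern gating the input of the integrator and make no claim about the reset rule of [1]. The lower bound does not cover randomized rules or time-varying momentum.

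## 5. Conclusion

On smooth convex losses, conditional integration can replace the D term. Heavy-ball momentum reaches the optimal first-order rates once each coordinate skips the gradients selected by a sign test. Any fixed relative modulation of the learning rates is enough. For constant parameters and deterministic rules, reducing the depth to $\delta$ costs a factor of order $1/\delta$, until the rate of GD is reached.

---

# Supplementary Material

## A. Dissipation of the Gate

**Proof of Lemma 1.** If $g=0$, then $e^+=e$ and

$$
S(e,0)=2e^2/\delta\le S(e,g')+17g'^2/\delta,
$$

which suffices.

Otherwise, divide $e,e^+,g,g'$ by $g$. This preserves the sign test and divides both sides of the claim by $g^2$. So we may assume $g=1$. Then $e^+=e+\delta$ if $e\le2$, and $e^+=e-\delta$ if $e>2$. With $D=|1-g'|/\delta$, the claim becomes

$$
S(e^+,1)-S(e,g')\le e-1+40D^2 .
$$

Since $(2x^2-17)-(x-2)^2=(x+7)(x-3)$, the first branch of $S(x,1)$ attains the maximum exactly when $x\in[-7,3]$.

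*Case 1: $e^+\in[-7,3]$.* Put $p=e-2$, so that $|p|\le10$. We have

$$
(e^+-2)^2=p^2-2\delta|p|+\delta^2,\qquad (e-2g')^2\ge p^2-4\delta|p|D .
$$

Bounding $S(e,g')$ below by its first branch gives

$$
S(e^+,1)-S(e,g')\le-2|p|+\delta+4|p|D\le(p+1)+|p|(4D-1).
$$

Now $p+1=e-1$ and $4D-1\le4D^2$, so the claim follows.

*Case 2: $e^+\notin[-7,3]$.* If $e\le2$, then $e^+\le3$, which forces $e^+<-7$. If $e>2$, then $e^+>1$, which forces $e^+>3$. In both situations $|e|=|e^+|+\delta$. Also $g'^2-1\le2\delta D+\delta^2D^2$. Bounding $S(e,g')$ below by its second branch gives

$$
S(e^+,1)-S(e,g')\le-4|e^+|+34D+17D^2\le-4|e^+|+13+40D^2,
$$

because $34D-23D^2\le289/23<13$.

It remains to check that $4|e^+|+e\ge14$. If $e^+>3$, the left side exceeds $15$. If $e^+<-7$, it is at least $3|e^+|-1>20$. ∎

## B. Convergence Proof of GPI-Optimizer

Translate so that $\theta^*=0$. Set $\theta_{-1}=\theta_0$ and $\hat g_{-1}=g_{-1}=g_0$. Then $v_t=\theta_{t-1}-\theta_t$ for all $t\ge0$. By induction and the Lipschitz bound on $\nabla f$, all vectors below have finite second moments.

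Every $L$-smooth convex function satisfies [22, Theorem 2.1.5]

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 .
$$

Write $\Delta_t=g_t-g_{t-1}$. Taking $x=\theta_t$, and $y=\theta_{t-1}$ or $y=0$, we obtain

$$
\langle g_t,v_t\rangle\le F_{t-1}-F_t-\frac{\|\Delta_t\|^2}{2L},
\tag{6}
$$

$$
\langle g_t,\theta_t\rangle\ge F_t+\frac{\|g_t\|^2}{2L}.
\tag{7}
$$

Let $S_t=\sum_iS(e_t^{(i)},\hat g_{t-1}^{(i)})\ge0$. By (4),

$$
rS_0=\frac{4r\|g_0\|^2}\delta\le\frac{8rL}{\delta}F_0\le\frac{F_0}{30}.
\tag{8}
$$

Apply Lemma 1 in each coordinate with $(e,g,g')=(\beta_te_t^{(i)},\hat g_t^{(i)},\beta_t\hat g_{t-1}^{(i)})$. Since $S$ is homogeneous of degree two,

$$
S_{t+1}\le\beta_t^2S_t+\beta_t\langle e_t,\hat g_t\rangle-\|\hat g_t\|^2+\frac{40}{\delta^2}\|\hat g_t-\beta_t\hat g_{t-1}\|^2 .
$$

The vectors $\theta_t,v_t,e_t,\hat g_{t-1}$ are determined before $\xi_t$ is drawn. Together with $\|x+y\|^2\le\frac54\|x\|^2+5\|y\|^2$, this gives

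$$
\mathbb E\|\hat g_t-\beta_t\hat g_{t-1}\|^2\le\tfrac54\,\mathbb E\|g_t-\beta_tg_{t-1}\|^2+6\sigma^2 .
$$

Since $50r/\delta^2\le1/(6L)$, we reach the estimate used in both theorems:

$$
\mathbb E\,rS_{t+1}\le\mathbb E\Big[\beta_t^2\,rS_t+r\beta_t\langle e_t,g_t\rangle-r\|\hat g_t\|^2+\frac{\|g_t-\beta_tg_{t-1}\|^2}{6L}\Big]+\nu .
\tag{9}
$$

**Proof of Theorem 1.** Put $\tau_t=t/2$ and $a_t=(t+3)/2$. Then

$$
1+\tau_{t+1}=a_t,\qquad a_t\alpha_t=\tau_t,\qquad a_t\beta_t=a_{t-1}.
$$

Define $z_t=\theta_t-\tau_tv_t+ra_{t-1}e_t$. By (3), the gate cancels from its recursion:

$$
z_{t+1}=\theta_t-a_tv_{t+1}+ra_te_{t+1}=z_t-ra_t\hat g_t .
$$

Expanding the square,

$$
\mathbb E\frac{\|z_{t+1}\|^2}{2r}
=\mathbb E\Big[\frac{\|z_t\|^2}{2r}-a_t\langle g_t,\theta_t\rangle+a_t\tau_t\langle g_t,v_t\rangle-ra_ta_{t-1}\langle g_t,e_t\rangle+\frac{ra_t^2}2\|\hat g_t\|^2\Big].
$$

Add $a_t^2$ times (9). The terms $\langle g_t,e_t\rangle$ cancel, and the coefficient of $\|\hat g_t\|^2$ becomes negative. Write $U_t=\|z_t\|^2/(2r)+ra_{t-1}^2S_t$. Using (6) and (7),

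$$
\mathbb E\big[U_{t+1}+a_t(1+\tau_t)F_t\big]\le\mathbb E\big[U_t+a_t\tau_tF_{t-1}\big]+\frac{\mathbb EQ_t}{6L}+a_t^2\nu,
$$

where

$$
Q_t=\big\|a_{t-1}\Delta_t+\tfrac12g_t\big\|^2-3\big(a_t\tau_t\|\Delta_t\|^2+a_t\|g_t\|^2\big).
$$

We have $Q_0\le0$ because $\Delta_0=0$. For $t\ge1$, the Cauchy–Schwarz inequality gives $Q_t\le0$, because

$$
\frac{a_{t-1}^2}{a_t\tau_t}+\frac1{4a_t}\le\frac94+\frac18<3 .
$$

Moreover,

$$
a_t(1+\tau_t)=\frac{(t+2)(t+3)}4\ge\frac{(t+1)(t+4)}4=a_{t+1}\tau_{t+1}.
$$

So $V_t=U_t+a_t\tau_tF_{t-1}$ satisfies $\mathbb EV_{t+1}\le\mathbb EV_t+a_t^2\nu$. By (8) and $F_0\le LR^2/2$, we have $V_0=R^2/(2r)+rS_0\le R^2/r$. Summing yields

$$
\frac{(t+1)(t+4)}4\,\mathbb EF_t\le\frac{R^2}r+\frac{(t+1)(t+3)^2}4\,\nu .
$$

Since $(t+1)(t+4)\ge(t+2)^2$, the theorem follows. ∎

**Proof of Theorem 2.** Put $\beta=\sqrt\alpha$ and $\rho=1-\beta$. Then $\rho^2\le r\mu/2\le1/600$. Define

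$$
z_t=\theta_t-\frac\beta\rho v_t+\frac r\rho e_t .
$$

The gate cancels again:

$$
z_{t+1}=\theta_t-\frac{\beta^2}\rho v_t+\frac{r\beta}\rho e_t-\frac r\rho\hat g_t=(\beta z_t+\rho\theta_t)-\frac r\rho\hat g_t .
$$

Expand the square and use $\|\beta z_t+\rho\theta_t\|^2\le\beta\|z_t\|^2+\rho\|\theta_t\|^2$. With $Z_t=\frac{\rho^2}{2r}\|z_t\|^2$, and since $\rho^3/(2r)\le\rho\mu/4$,

$$
\mathbb EZ_{t+1}\le\mathbb E\Big[\beta Z_t+\frac{\rho\mu}4\|\theta_t\|^2-\rho\langle g_t,\theta_t\rangle+\beta^2\langle g_t,v_t\rangle-r\beta\langle g_t,e_t\rangle+\frac r2\|\hat g_t\|^2\Big].
\tag{10}
$$

Strong convexity gives $\langle g_t,\theta_t\rangle\ge F_t+\frac\mu2\|\theta_t\|^2$. Averaging this with (7),

$$
\langle g_t,\theta_t\rangle\ge F_t+\frac\mu4\|\theta_t\|^2+\frac{\|g_t\|^2}{4L}.
\tag{11}
$$

Also $g_t-\beta g_{t-1}=\beta\Delta_t+\rho g_t$, so

$$
\frac{\|g_t-\beta g_{t-1}\|^2}{6L}\le\frac{\beta^2\|\Delta_t\|^2+\rho^2\|g_t\|^2}{3L}\le\frac{\beta^2\|\Delta_t\|^2}{2L}+\frac{\rho\|g_t\|^2}{4L}.
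\tag{12}
$$

Add (9) and (10), and apply (6), (11) and (12). This gives

$$
\mathbb E\big[Z_{t+1}+rS_{t+1}+(\beta^2+\rho)F_t\big]\le\mathbb E\big[\beta Z_t+\beta^2rS_t+\beta^2F_{t-1}\big]+\nu .
$$

Since $\beta^2+\rho=\beta+\rho^2\ge\beta$, the quantity $V_t=Z_t+rS_t+\beta F_{t-1}$ satisfies $\mathbb EV_{t+1}\le\beta\,\mathbb EV_t+\nu$. By (8),

$$
V_0\le\frac\mu4R^2+\frac{F_0}{30}+F_0\le2F_0 .
$$

Hence $\beta\,\mathbb EF_t\le2\beta^{t+1}F_0+\nu/\rho$. Dividing by $\beta\ge1/2$ proves the first bound. The stated tuning has $\rho=\delta/\sqrt{600\kappa}\ge\delta/(25\sqrt\kappa)$, which proves the second. ∎

## C. Proof of the Settling-Time Bounds

Fix an optimizer of the form (5) with $\delta\le1$, and put $\gamma=1-\alpha$. Throughout, $\varepsilon$ is below a small absolute constant. We first show that a small learning rate or a large friction makes the optimizer slow. We then show that for the remaining tunings it can be kept oscillating.

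**Lemma 2 (speed limit).** *If $q:=2r\mu\le1/16$, then for an absolute constant $c>0$,*

$$
t_s(\varepsilon)\ge c\,\max\{q^{-1/2},\gamma/q\}\log(1/\varepsilon).
$$

*Proof.* We may assume that $t_s$ is finite. Take $f(\theta)=\mu\theta^2/2$ on $\mathbb R$ and $\theta_{-1}=\theta_0=1$. Then $v_{t+1}=\alpha v_t+q_t\theta_t$ for some $q_t\in[0,q]$.

*Case 1: $\gamma^2\ge4q$.* Put $\lambda=1-2q/\gamma\ge3/4$. Then $\lambda-\alpha\ge\gamma/2$, so $(1-\lambda)(\lambda-\alpha)\ge q\ge q\lambda$. If $\theta_t\ge\lambda\theta_{t-1}>0$, this gives

$$
\theta_{t+1}\ge(1+\alpha-q-\alpha/\lambda)\,\theta_t\ge\lambda\theta_t .
$$

By induction, $\theta_t\ge\lambda^t$. Therefore $t_s\ge\frac\gamma{8q}\log(1/\varepsilon)$. In this case $\gamma/q\ge q^{-1/2}$, so the claim holds.

*Case 2: $\gamma^2<4q$.* Let $N_t=\max\{|\theta_t|,|v_t|/\sqrt q\}$. Run the recursion backward, using $\theta_t=\theta_{t+1}+v_{t+1}$ and $v_t=(v_{t+1}-q_t\theta_t)/\alpha$. This gives

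$$
N_t\le\frac{1+2\sqrt q}{1-2\sqrt q}\,N_{t+1}\le e^{6\sqrt q}N_{t+1}.
$$

Hence $N_t\ge e^{-6t\sqrt q}$.

On the other hand, $|\theta_t|\le\sqrt\varepsilon$ for all $t\ge t_s$. Let $n=\lceil q^{-1/2}\rceil$. The sum of $v_{t_s+1},\dots,v_{t_s+n}$ has absolute value at most $2\sqrt\varepsilon$.

- If these velocities all have the same sign, or one is zero, then one has absolute value at most $2\sqrt{q\varepsilon}$.
- Otherwise two consecutive ones have opposite signs. By the recursion, the later one has absolute value at most $q\sqrt\varepsilon$.

So $N_t\le2\sqrt\varepsilon$ for some $t\le t_s+n$, and

$$
6\sqrt q\,(t_s+n)\ge\log\frac1{2\sqrt\varepsilon}.
$$

For small $\varepsilon$ this gives $t_s\ge c\,q^{-1/2}\log(1/\varepsilon)$. In this case $\gamma/q<2q^{-1/2}$, so the claim holds. ∎

**Lemma 3 (sustained oscillation).** *There is an absolute constant $c_0>0$ with the following property. Suppose $\kappa\ge256$ and $rL\le8$, and put $h=\sqrt{rL/32}\le1/2$. If $\delta\le c_0h$ and $\gamma\le c_0h^2$, then $t_s(\varepsilon)=\infty$ for every $\varepsilon<2^{-17}$.*

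*Proof.* Let $t_0=\lceil2/h\rceil$ and fix any $T\ge t_0$. We construct a loss with $F_T\ge2^{-17}F_0$. The constant $c_0$ is chosen small enough for the estimates below.

*Step 1: a reference motion whose points stay apart.* For frequencies $\omega_1,\dots,\omega_d\in[h,2h]$, define

$$
y_t=d^{-1/2}\Big(\cos\big(\omega_j(t+\tfrac12)\big)\Big)_{j\le d},\qquad M=\operatorname{diag}(2\cos\omega_j),\qquad H=\frac{2I-M}r .
$$

Then $y_{-1}=y_0$ and $y_{t+1}=My_t-y_{t-1}$. Also $\|y_t\|\le1$ and $\|y_t-y_{t-1}\|\le2h$. Since $\omega^2/2\le2-2\cos\omega\le\omega^2$ on $[0,1]$,

$$
\tfrac L{64}I\preceq H\preceq\tfrac L8I .
$$

We claim that the frequencies can be chosen so that

$$
\|y_T\|\ge\tfrac13,\qquad\|y_t-y_k\|\ge\frac h{600}\quad\text{whenever }0\le k<t\le T\text{ and }t\ge t_0 .
\tag{13}
$$

If $X$ is uniform on $[x,2x]$, then $|\sin X|\ge\min\{1,x\}/20$ with probability at least $3/4$. For $x\le1$, this holds because $\sin X\ge X/3$. For $x>1$, the exceptional set consists of intervals of length less than $1/8$ around multiples of $\pi$, and at most $2x$ of them meet $[x,2x]$.

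Now let $\omega$ be uniform on $[h,2h]$. For a pair $k,t$ as in (13), with probability at least $1/2$,

$$
\big|\cos\omega(t+\tfrac12)-\cos\omega(k+\tfrac12)\big|
=2\Big|\sin\frac{\omega(t-k)}2\Big|\,\Big|\sin\frac{\omega(t+k+1)}2\Big|\ge2\cdot\frac h{40}\cdot\frac1{20}.
$$

The mean square of this difference is therefore at least $\frac12(h/400)^2>(h/600)^2$. In addition,

$$
\mathbb E\cos^2\omega(T+\tfrac12)\ge\frac12-\frac1{h(2T+1)}\ge\frac14>\frac19 .
$$

These are finitely many strict inequalities for integrals of continuous functions. A sufficiently fine uniform grid of frequencies thus gives (13).

*Step 2: oracle answers that undo the gate and the friction.* Start the optimizer at $\theta_0=y_0$, and set $\theta_{-1}=\theta_0$. At $\theta_t$, report the value $\frac12\theta_t^\top H\theta_t$ and the gradient $g_t=H\theta_t+u_t$, with $u_t$ specified below. Once the optimizer has chosen $\tilde g_t$, define its deviation from frictionless motion,

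$$
w_t=-\gamma(\theta_t-\theta_{t-1})-r(\tilde g_t-g_t).
$$

Then (5) reads

$$
\theta_{t+1}=M\theta_t-\theta_{t-1}-ru_t+w_t .
$$

Let $\bar w_t=w_t$ for $t\ge t_0$, and $\bar w_t=0$ for $t<t_0$. Choose

$$
ru_t=M\bar w_{t-1}-\bar w_{t-2}.
$$

This uses only earlier steps, and $u_t=0$ for $t\le t_0$. The sequence $p_t=\theta_t-y_t-\bar w_{t-1}$ satisfies $p_{-1}=p_0=0$ and

$$
p_{t+1}-Mp_t+p_{t-1}=w_t-\bar w_t .
$$

The right side vanishes from time $t_0$ on. Solving the recursion,

$$
\theta_t-y_t=\bar w_{t-1}+\sum_{0\le k<\min\{t,t_0\}}\operatorname{diag}\Big(\frac{\sin\omega_j(t-k)}{\sin\omega_j}\Big)w_k .
\tag{14}
$$

We show by induction that $\|w_t\|\le W:=8c_0h^3$. Assume this for all times before $t$. Since $\sin\omega_j\ge h/2$ and $t_0\le2.5/h$, formula (14) gives, for all $k\le t$,

$$
\|\theta_k-y_k\|\le\Big(1+\frac{2t_0}h\Big)W\le\frac{6W}{h^2}=48c_0h .
\tag{15}
$$

Also $r\|u_t\|\le3W$. For small $c_0$, it follows that

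$$
\|\theta_t-\theta_{t-1}\|\le3h,\qquad r\|g_t\|\le4h^2\|\theta_t\|+3W\le5h^2 .
$$

Hence $\|w_t\|\le3\gamma h+5\delta h^2\le W$, which closes the induction. Thus (15) holds up to time $T$, and

$$
\|u_t\|\le3W/r\le c_0hL .
\tag{16}
$$

*Step 3: one loss that gives all these answers.* By (13) and (15), for small $c_0$, each $\theta_t$ with $t_0\le t\le T$ is at distance at least $h/1000$ from every other iterate up to time $T$.

Put $\ell=h/3000$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define

$$
f(\theta)=\tfrac12\theta^\top H\theta+\sum_{t_0<t\le T}\langle u_t,\theta-\theta_t\rangle\,\chi\Big(\frac{\|\theta-\theta_t\|^2}{\ell^2}\Big).
$$

The added terms have disjoint supports, and each support contains exactly one of $\theta_0,\dots,\theta_T$. So $f$ has the reported value and gradient at each of these points. The optimizer is deterministic, so its run on $f$ is the run constructed in Step 2.

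The Hessian of the $t$-th added term has norm at most $(6\|\chi'\|_\infty+4\|\chi''\|_\infty)\|u_t\|/\ell$. By (16), this is at most $L/128$ for small $c_0$. Therefore

$$
\tfrac L{128}I\preceq\nabla^2f\preceq LI,
$$

and $f$ is $L$-smooth and $\mu$-strongly convex.

Finally, (13), (15) and (16) give $\|g_T\|\ge L/256$ for small $c_0$, while $\|g_0\|\le L/8$. Hence

$$
F_T\ge\frac{\|g_T\|^2}{2L}\ge2^{-17}L,\qquad F_0\le\frac{64\|g_0\|^2}{L}\le L .
$$

Since $T$ was arbitrary, the lemma follows. ∎

**Proof of Theorem 3.** *Upper bound.* GD with step $1/L$ is a depth-$\delta$ optimizer and settles in $O(\kappa\log(1/\varepsilon))$ steps. For $\delta>0$, GPI with constant momentum is also a depth-$\delta$ optimizer. By Theorem 2, it settles in $O(\delta^{-1}\sqrt\kappa\log(1/\varepsilon))$ steps.

*Lower bound for $\delta>1/2$.* We use the classical oracle bound [20, Chapter 7]. In unrestricted dimension, every deterministic first-order method needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ queries to reduce the gap by a factor $\varepsilon$ on some $L$-smooth, $\mu$-strongly convex function. For $\delta>1/2$ this is the claim.

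*Lower bound for $\delta\le1/2$.* Assume that $t_s$ is finite.

If $rL>8$, take $f(\theta)=L\theta^2/2$ on $\mathbb R$. Then

$$
\theta_{t+1}=(1+\alpha-q_t)\theta_t-\alpha\theta_{t-1}\quad\text{with }q_t>4,
$$

so $|\theta_{t+1}|\ge2|\theta_t|-|\theta_{t-1}|$. Starting from $\theta_{-1}=\theta_0\ne0$, the sequence $|\theta_t|$ never decreases, which is a contradiction.

Hence $rL\le8$. With $h=\sqrt{rL/32}$, we have $q=2r\mu=64h^2/\kappa\le1/16$. By Lemma 3, at least one of the following holds.

- $\delta>c_0h$. Then $q^{-1/2}=\sqrt\kappa/(8h)\ge c_0\sqrt\kappa/(8\delta)$.
- $\gamma>c_0h^2$. Then $\gamma/q\ge c_0\kappa/64$.

In either case, Lemma 2 gives $t_s\ge c\min\{\kappa,\sqrt\kappa/\delta\}\log(1/\varepsilon)$. ∎
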